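# The exact minimax risk for case-control effects in metabolomics with an unknown monotone missingness mechanism and latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKennan, Ober and Nicolae's method for metabolomic data with non-random missing observations leaves the error distribution unspecified, but requires a known link function, informative latent factors and well-behaved inverse probability weights. We determine what remains possible when all three requirements are removed. We consider a case-control study with overlapping latent confounders that can be recovered from the fully observed metabolites. The probability of detection is an arbitrary non-decreasing function of intensity, the errors have a bounded $k$th moment, each group has detection rate at least $\rho$, the loadings are bounded and the effect is at most $B$ in magnitude. We show that the minimax absolute error for the effect is

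$$\{1+o(1)\}\,\frac B2\,\frac{k+2}{k+1}\,\frac{\log(1/\rho)}{\log n},$$

and give an estimator that attains it. Assuming normal errors changes only the constant. Knowing that the link is logistic, with unrestricted location and scale, gains at most a factor of order $\log\log n$. A lower bound of order $1/\log n$ also holds in examples with a limit of detection in which a bounded latent factor explains nearly all of the variance.

## 1. Introduction

Mass spectrometers are less likely to record a metabolite when its concentration is low, and the concentrations they do record are confounded by unobserved factors. McKennan, Ober and Nicolae [10] addressed both problems without a probability model for the errors. They take the probability of observing a log-intensity $y$ to be $\Psi\{\alpha(y-\delta)\}$, use factors estimated from the fully observed metabolites as instruments in the sense of [14], and estimate effects by inverse probability weighting. Their Theorem S8.1 gives $n^{1/2}$-consistent estimates of $(\alpha,\delta)$ when $\Psi$ is known, the instruments satisfy a rank condition and the inverse weights have enough moments.

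These conditions are hard to guarantee for each of a thousand metabolites. The choice of $\Psi$ is a convention, and the tuning rule in [10] allows a tenth of the metabolites with missing data to lack two significant instruments. What is well supported is that detection becomes more likely as intensity grows. We ask how accurately an effect can be estimated from that fact alone.

The closest earlier work is in econometrics. Building on identification at infinity [1], D'Haultfœuille and Maurel [3] identify effects without instruments when selection ceases to depend on covariates for large outcomes. D'Haultfœuille, Maurel and Zhang [4] give a corresponding estimator based on extreme quantiles. Their limit theory is pointwise, and places conditions on the tails of the errors and of the selection probability. Honoré and Hu [5], building on [7], compare shifted distributions of the observed outcomes to bound an effect in a more general selection model. Our estimator starts from their type of inequality.

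Minimax rates are known in other models. For normal data whose missingness is partly arbitrary, rates of roughly $(\log n)^{-1/2}$ appear in [8, 9, 13], and Song [12] obtains the rate $n^{-1/3}$ for slopes in the parametric Gaussian selection model. We know of no minimax rate, or proof of uniform consistency, when both the error law and a monotone mechanism are unspecified.

We prove the following for the case-control design.

(a) Uniformly consistent estimation needs no link, instrument, condition on the weights or smoothness. We find the minimax risk, including its leading constant, under Assumption 2.1 below.

(b) Normal errors, a known logistic or probit link with unrestricted parameters, and a highly predictive bounded factor are each insufficient, on their own, for a uniform polynomial rate.

Section 2 describes the model, Section 3 states the main theorem, Section 4 gives the estimator and Section 5 contains the results in (b). All proofs are in the Supplement.

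## 2. Notation and problem set-up

### 2.1. Notation

We write $u_+=\max(u,0)$, $I(\cdot)$ for an indicator, $\|\cdot\|$ for the Euclidean and operator norms, and $P_A^\perp$ for the projection onto the orthogonal complement of the image of $A$. The distribution function of the $t$-distribution with $\nu$ degrees of freedom is $F_\nu$. The constant $C$ may change from line to line. It does not depend on $n$, and in upper bounds it is uniform over the parameter space.

### 2.2. A model for the data

Sample $i\in\{1,\dots,n\}$ has a non-random label $x_i$, equal to 0 for the $n_0$ controls and 1 for the $n_1$ cases. The latent factors $c_i\in\mathbb R^K$ are independent with $c_i\sim Q_{x_i}$. The metabolite of interest has log-intensity $y_i$ and detection indicator $r_i$, where

$$y_i=\mu+\beta x_i+c_i^{\mathsf T}\ell+e_i,\qquad r_i=I\{U_i\le\pi(y_i)\}.\tag{2.1}$$

Here $e_i\sim F$, $U_i$ is uniform on $(0,1)$ and $\pi:\mathbb R\to[0,1]$ is non-decreasing. A further $p$ metabolites have no missing data and satisfy

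$$Y_i=\mu_{\mathcal S}+\beta_{\mathcal S}x_i+Lc_i+E_i\in\mathbb R^p.\tag{2.2}$$

All of the $c_i$, $e_i$, $U_i$ and entries of the $E_i$ are mutually independent. We observe $(x_i,Y_i,r_i,r_iy_i)$ for each $i$ and wish to estimate $\beta$.

**Assumption 2.1.** The number of factors $K$ is fixed and known. For constants $k\ge2$ and $c_0>1$:

1. $n_0,n_1,p\ge n/c_0$.
2. $Q_0$ and $Q_1$ do not depend on $n$, are mutually absolutely continuous, and have non-singular covariance matrices and finite moments of order $2k$.
3. The eigenvalues of $p^{-1}L^{\mathsf T}L$ lie in $[1/c_0,c_0]$, and $p^{-1}\|\beta_{\mathcal S}\|^2\le c_0(\log n)^{-4}$.
4. The entries of the $E_i$ have mean zero and fourth moments at most $c_0$.

**Remark 2.1.** Item 2 permits confounding, since $Q_0$ and $Q_1$ may differ. The bound on $\beta_{\mathcal S}$ is a mild sparsity condition that separates the label from the factors. With $k=4$, our moment conditions on the errors and factors are those of Assumption S6.1 in [10].

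For $B,M>0$ and $\rho\in(0,1)$, let $\Theta=\Theta(B,k,M,\rho)$ contain all $\theta=(\mu,\beta,\ell,F,\pi)$ such that

$$|\beta|\le B,\quad\|\ell\|\le M,\quad\mathbb Ee_i=0,\quad\mathbb E|e_i|^k\le M,\quad\mathbb P(r_i=1)\ge\rho\ \text{ in both groups}.$$

The last condition is a per-group version of the filter in [10], which discards metabolites missing in more than half of the samples. For $\Theta'\subseteq\Theta$, define

$$\mathcal R_n(\Theta')=\inf_{\hat\beta}\sup_{\theta\in\Theta'}\mathbb E_\theta|\hat\beta-\beta|.$$

The infimum is over all estimators, including those that know $Q_0$, $Q_1$ and the parameters of (2.2).

## 3. A road map of our results

### 3.1. The minimax risk

Throughout, let

$$\kappa=\frac{k+2}{k+1}\log(1/\rho).$$

**Theorem 3.1.** *Under Assumption 2.1,*

$$\lim_{n\to\infty}(\log n)\,\mathcal R_n(\Theta)=B\kappa/2.$$

*The limit is the same if the factors are observed and $\Theta$ is restricted to parameters with $\ell=0$ and $\pi\ge\rho^2$.*

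For example, the risk is asymptotic to $0.6\log(2)B/\log n$ when $k=4$ and $\rho=1/2$. The limit depends on the number of moments but not on their bound $M$, so reducing the noise by a fixed factor has no first-order benefit. The second statement shows that large inverse weights are not the cause of the slow rate.

### 3.2. Where the logarithm comes from

We first give an informal explanation. Suppose $\ell=0$, $\beta>0$ and the control intensities have density $f$. The detected intensities have sub-densities $q_0(y)=f(y)\pi(y)$ and $q_1(y)=f(y-\beta)\pi(y)$, and monotonicity gives $q_1(y+\beta)\ge q_0(y)$. If a larger shift $\beta+\Delta=N\Delta$ also satisfies this inequality, then

$$f(y+\Delta)\ge f(y)\,\pi(y)/\pi(y+N\Delta).$$

Along a grid the product telescopes, so $f(y+j\Delta)\ge\pi(y)^Nf(y)$ for every $j$. Starting where $\pi(y)\approx\rho$, the density can never fall by more than a factor $\rho^N$. This contradicts integrability, and so $\beta$ is identified.

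A finite sample reveals the contradiction only if $\rho^N$ is large enough. A density can flatten out at height $h$ and then decay over a length $D$. The error in the shift is then undetectable if $nh/D\lesssim1$, while the moment bound requires $hD^{k+1}\lesssim1$. The largest such height is $n^{-(k+1)/(k+2)}$. Equating it to $\rho^N$ gives $\Delta\approx\kappa\beta/\log n$. Lemma S2.1 shows that no other pair $(F,\pi)$ does worse.

## 4. Estimating $\beta$ when $\pi$ is unknown

We remove confounding by caliper matching [2] on estimated factors. We then find the largest shift for which the detected cases still dominate the detected controls, up to sampling error.

**Algorithm 4.1.** Let $m=\lceil\min(n_0,n_1)/\log n\rceil$, $\tau=(\log n)^{-3/2}$ and $\epsilon_n=2(m^{-1}\log n)^{1/2}$.

1. Let $Y=(Y_1\cdots Y_n)$, let $X$ have rows $(1,x_i)$, and let $\hat V$ contain the first $K$ left singular vectors of $YP_X^\perp$. Set $\hat c_i=p^{-1/2}\hat V^{\mathsf T}Y_i$.
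2. Call the first $m$ controls *anchors*. Join anchor $i$ to case $j$ if $\|\hat c_i-\hat c_j\|\le\tau$, and take a matching of maximum size, breaking ties by sample index. Let $I_0$ and $I_1$ be the matched controls and cases.
3. Set $\hat S_x(t)=m^{-1}\sum_{i\in I_x}r_iI(y_i\ge t)$ for $x=0,1$. With $\sup\emptyset=0$, define
$$\hat b_+=\sup\big\{b\in[0,n]:\hat S_1(t+b)^{1/2}\ge\hat S_0(t)^{1/2}-2\epsilon_n\text{ for all }t\big\}.$$
4. Repeat Steps 2 and 3 with the groups exchanged to obtain $\hat b_-$. Return $\hat\beta=\hat b_+-\hat b_-$.

Using few anchors ensures that almost all of them are matched. The algorithm does not use $B$, $k$, $M$ or $\rho$, and does not estimate $\ell$, $F$ or $\pi$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and fix $\gamma>0$. Uniformly over $\theta\in\Theta$ with $\beta\ge0$,*

$$\mathbb P_\theta\big\{-\gamma\le(\hat\beta-\beta)\log n\le\kappa\beta+\gamma\big\}=1-O(n^{-1/4}).$$

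*For $\beta\le0$, the same holds with $(\hat\beta,\beta)$ replaced by $(-\hat\beta,-\beta)$.*

To first order, $\hat\beta$ can therefore only overstate the magnitude of the effect. Shrinking it centres the error, and the limit in Theorem 3.1 is attained by

$$\check\beta=\text{the point of }[-B,B]\text{ nearest to }\{1-\kappa/(2\log n)\}\hat\beta.\tag{4.1}$$

## 5. Lower bounds when more is known

### 5.1. Normal errors

The successor [15] to [10] models the errors as normal. Let $\Theta_{\mathcal N}$ be the subset of $\Theta$ on which $F$ is normal, with unknown variance.

**Theorem 5.1.** *If Assumption 2.1 holds and $Q_0,Q_1$ have moments of all orders, then* $(\log n)\mathcal R_n(\Theta_{\mathcal N})\to B\log(1/\rho)/2$.

When the link is unknown, replacing four moments by normality thus reduces the risk by one sixth.

### 5.2. A known link

Let $\Theta_\Psi$ be the subset of $\Theta$ on which $\pi(y)=\Psi\{\alpha(y-\delta)\}$ for some $\alpha>0$ and $\delta\in\mathbb R$. This is the missingness model of [10].

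**Theorem 5.2.** *Under Assumption 2.1, $\liminf_n(\alpha_n\log n)\mathcal R_n(\Theta_\Psi)>0$, where*

$$\alpha_n=\begin{cases}\log\log n&\text{if }\Psi\text{ is logistic},\\(\log\log n)^{1/2}&\text{if }\Psi\text{ is probit},\\n^{k/\{\nu(2k+\nu)\}}&\text{if }\Psi=F_\nu,\ \nu>1.\end{cases}$$

The estimator (4.1), which ignores the link, is therefore optimal up to an iterated logarithm in the logistic and probit models. For $F_4$, the link recommended in [10], and $k=4$, the bound has order $n^{-1/12}/\log n$. The parameters used in the proof have $\ell=0$ and $\alpha$ of order $\alpha_n$.

### 5.3. Predictive factors and a limit of detection

The preceding lower bounds use a metabolite that is unrelated to the factors. The next one allows non-zero loadings, and holds in a shrinking neighbourhood of one fixed left-censored model.

Suppose the common support $\mathcal C$ of $Q_0$ and $Q_1$ is bounded. Fix $\beta\in(0,B]$, $\|\ell\|\le M$ and $\lambda>0$ with $2^k\Gamma(k+1)\lambda^{-k}\le M$. Define

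$$z_i=\beta(x_i-1)+c_i^{\mathsf T}\ell-\max_{c\in\mathcal C}c^{\mathsf T}\ell\le0,\qquad\rho_*=\min_i\mathbb E\exp(\lambda z_i).$$

For $q\in(0,1)$, let $\tilde\theta$ be the parameter under which $\pi(y)=I(y>0)$ and $y_i-z_i$ has density $\lambda e^{-\lambda|u|}\{qI(u>0)+(1-q)I(u<0)\}$.

**Theorem 5.3.** *Suppose $q\rho_*>\rho$. Fix $a>1$ and let $s_n=1-\log(1/q)/(a\log n)$. Then $\tilde\theta\in\Theta$, and for large $n$ there is a $\theta_n\in\Theta$ with effect $s_n\beta$ and loading $s_n\ell$ such that the total variation distance between the laws of the data under $\theta_n$ and $\tilde\theta$ tends to zero. This holds even if the factors are observed. It also holds if the mechanism of $\tilde\theta$ is replaced by $\Psi(\alpha y)$, for any distribution function $\Psi$ and $\alpha$ growing sufficiently fast with $n$.*

Consequently, no test of the link, including the $J$ test of [10], has asymptotic power at $\theta_n$ above its size over $\Theta_\Psi$. Any estimator with error $o_P(1/\log n)$ at $\tilde\theta$ has error of exact order $1/\log n$ at $\theta_n$.

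**Remark 5.1.** Let $\rho=1/2$ and let $c_i$ be a Bernoulli$(1/2)$ batch indicator in both groups. Then $\rho_*=e^{-\lambda\beta}(1+e^{-\lambda|\ell|})/2$ exceeds $\rho$ for all small $\beta>0$, however large $\lambda|\ell|$ is. The factor can therefore explain a share of the variance arbitrarily close to one.

**Remark 5.2.** Under $\tilde\theta$, the factor predicts both intensity and detection, but is independent of intensity among the detected samples. The Jacobian of the moment conditions in [10] then has rank at most one. The example shows that their rank condition cannot be replaced by a condition on the variance that the factors explain.

## 6. Discussion

A monotone mechanism alone permits uniformly consistent estimation of a case-control effect in Model (2.1), and Theorem 3.1 gives the best possible worst-case accuracy. Our lower bounds do not contradict the pointwise theory in [10]. They limit how far its assumptions can be relaxed, and say nothing about classes on which its rank condition holds uniformly.

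The results are asymptotic. The constants in Algorithm 4.1 were chosen for the proofs, and we make no claim about its performance with a few hundred samples. We have not closed the iterated-logarithm gap for logistic and probit links. Nor have we determined whether a known $t$ link permits a polynomial rate without instruments.

---

# Supplemental material

We assume throughout that Assumption 2.1 holds and that $n$ is sufficiently large.

## S1. Recovering and matching on the latent factors

**Lemma S1.1.** *With probability $1-O(n^{-1/4})$, the matrix $\hat R=p^{-1/2}\hat V^{\mathsf T}L$ has singular values in $[1/C,C]$ and*

$$\max_{i,j}\|\hat c_i-\hat c_j-\hat R(c_i-c_j)\|\le C(\log n)^{-2}.$$

*Proof.* Let $\Xi=(c_1\cdots c_n)$ and $E=(E_1\cdots E_n)$, so that $YP_X^\perp=L\Xi P_X^\perp+EP_X^\perp$. The matrix $n^{-1}\Xi P_X^\perp\Xi^{\mathsf T}$ is the pooled within-group covariance of the factors. By Chebyshev's inequality, its smallest eigenvalue exceeds $1/C$ with probability $1-O(n^{-1})$. Next,

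$$\mathbb E\|E\|^4\le\sum_{i,j}\mathbb E(E_i^{\mathsf T}E_j)^2\le C(np^2+n^2p)\le Cnp^2,$$

so $\|E\|\le n^{3/8}p^{1/2}$ with probability $1-O(n^{-1/2})$. On these events, Weyl's inequality shows that the $K$th singular value of $YP_X^\perp$ is at least $(np)^{1/2}/C$.

Write $\hat V=YP_X^\perp\hat W\hat\Sigma^{-1}$, where $\hat W$ and $\hat\Sigma$ hold the first $K$ right singular vectors and singular values. Since $P_L^\perp L=0$,

$$\|P_L^\perp\hat V\|\le\|E\|\,\|\hat\Sigma^{-1}\|\le Cn^{-1/8}.$$

Let the columns of $V$ be an orthonormal basis for the image of $L$. The singular values of $\hat V^{\mathsf T}V$ then lie in $[1/2,1]$, which proves the claim about $\hat R$. We also have

$$\|\hat V^{\mathsf T}E_i\|\le\|V^{\mathsf T}E_i\|+Cn^{-1/8}\|E_i\|.$$

Here $\mathbb E\|V^{\mathsf T}E_i\|^4\le C$, and $\|E_i\|^2$ has mean and variance at most $Cp$. Markov's and Chebyshev's inequalities and a union bound give $\max_i\|V^{\mathsf T}E_i\|\le n^{3/8}$ and $\max_i\|E_i\|^2\le Cn^{1/8}p$ with probability $1-O(n^{-1/4})$. Hence $p^{-1/2}\max_i\|\hat V^{\mathsf T}E_i\|\le Cn^{-1/16}$. The result follows from (2.2) and $p^{-1/2}\|\beta_{\mathcal S}\|\le C(\log n)^{-2}$. ∎

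**Lemma S1.2.** *Fix $\eta>0$. With probability $1-O(n^{-1/4})$, every matched pair satisfies $\|c_i-c_j\|\le C\tau$, and $|I_0|\ge(1-\eta)m$.*

*Proof.* The first claim follows from Lemma S1.1. Since $Q_0\ll Q_1$, there are a bounded set $\mathcal D$ and a constant $R$ such that $\int_{\mathcal D}\min(dQ_0/dQ_1,R)\,dQ_1\ge1-\eta/2$. Cover $\mathcal D$ by $O\{(\log n)^{2K}\}$ disjoint cubes $J$ of side $(\log n)^{-2}$. On the event in Lemma S1.1, an anchor and a case whose factors lie in the same cube are joined.

By Hoeffding's inequality, with probability $1-O(n^{-1})$ the proportions of anchors and of cases in every cube are within $n^{-1/4}$ of $Q_0(J)$ and $Q_1(J)$. As $n_1/m\to\infty$, pairing within cubes gives a matching of size at least

$$m\Big[\sum_J\min\{Q_0(J),RQ_1(J)\}-o(1)\Big]\ge(1-\eta)m.$$

A maximum matching is at least this large. ∎

## S2. Two inequalities for the tails of the detected intensities

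The first lemma is deterministic, and is the source of the constant in the upper bound.

**Lemma S2.1.** *Let $\Lambda$ be a measure on $\mathbb R$ of mass at most one with $\int|u-\mu|^kd\Lambda(u)\le M_1$. Let $\pi:\mathbb R\to[0,1]$ be non-decreasing, and suppose $\pi(t_0)\ge\varrho$ and $\Lambda[t_0,\infty)\ge\eta$ for some $t_0$ and $\varrho,\eta\in(0,1)$. For $b\ge0$, define*

$$S(t)=\int_{[t,\infty)}\pi(u)\,d\Lambda(u),\qquad A(t)=\int_{[t,\infty)}\pi(u+b)\,d\Lambda(u).$$

*Suppose that $\Delta\in(0,1]$ and $\epsilon>0$ satisfy*

$$A(t+\Delta)^{1/2}\ge S(t)^{1/2}-\epsilon\quad\text{for all }t.\tag{S2.1}$$

*Then, for $N=\lceil b/\Delta\rceil+1$ and a constant $C$ depending only on $(k,M_1,\varrho,\eta)$,*

$$\varrho^N\le C(N\epsilon/\Delta)^{2(k+1)/(k+2)}.$$

*Proof.* For integers $j\ge0$, let $t_j=t_0+j\Delta$ and

$$A_j=A(t_j),\quad G_j=A_j-S(t_j),\quad m_j=A_j-A_{j+1},\quad d_j=2\epsilon A_j^{1/2}.$$

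All four sequences are non-negative and tend to zero. By (S2.1), $A_{j+1}\ge S(t_j)-2\epsilon S(t_j)^{1/2}$. Since $S\le A$, this gives

$$m_j\le G_j+d_j.\tag{S2.2}$$

*Step 1: a telescoping bound.* Let $a_j=\pi(t_j)/\pi(t_{j+N})\in[\varrho,1]$. If $u\in[t_j,t_{j+1})$, then $u+b\le t_{j+N}$, and so $\pi(u)\ge a_j\pi(u+b)$. Integrating over this interval and using (S2.2),

$$G_j-G_{j+1}\le(1-a_j)m_j\le(1-a_j)(G_j+d_j).$$

That is, $a_jG_j-G_{j+1}\le(1-a_j)d_j$. Define

$$v_j=\prod_{i=0}^{j-1}a_i^{-1}=\prod_{i=0}^{N-1}\frac{\pi(t_{j+i})}{\pi(t_i)},\qquad W=\max_{j\ge0}v_jd_j.$$

The sequence $v_j$ is non-decreasing and lies in $[1,\varrho^{-N}]$. Since $d_0>0$ and $d_j\to0$, the maximum is positive and is attained at some $j^*$. Multiplying the recursion by $v_{j+1}=v_j/a_j$ gives

$$v_jG_j-v_{j+1}G_{j+1}\le W(1-a_j)/a_j\le W\varrho^{-1}\log(1/a_j).$$

Sum from $j$ to infinity, using $v_iG_i\to0$ and $\sum_i\log(1/a_i)\le N\log(1/\varrho)$. This gives $v_jG_j\le CNW$, and by (S2.2),

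$$v_jm_j\le CNW\quad\text{for all }j.\tag{S2.3}$$

*Step 2: the moment bound.* Let $\bar m_j=\sup_{i\ge j}m_i$. For $R\ge1$, at most $4R/\Delta$ of the intervals $[t_i,t_{i+1})$ meet $[\mu-R,\mu+R]$. Therefore $A_j\le4R\bar m_j/\Delta+M_1R^{-k}$. If $0<\bar m_j\le\Delta$, the choice $R=(\Delta/\bar m_j)^{1/(k+1)}$ gives

$$A_j\le C(\bar m_j/\Delta)^{k/(k+1)}.\tag{S2.4}$$

This also holds trivially when $\bar m_j=0$ or $\bar m_j>\Delta$.

*Step 3: combining the bounds at two points.* Let $\xi=N\epsilon/\Delta$. By (S2.3) and the monotonicity of $v_j$, we have $\bar m_{j^*}\le CNW/v_{j^*}=CNd_{j^*}$. Hence (S2.4) gives $A_{j^*}\le C(\xi A_{j^*}^{1/2})^{k/(k+1)}$, or equivalently $A_{j^*}^{1/2}\le C\xi^{k/(k+2)}$. It follows that

$$NW/\Delta=2v_{j^*}\xi A_{j^*}^{1/2}\le C\varrho^{-N}\xi^{2(k+1)/(k+2)}.$$

On the other hand, (S2.3) and (S2.4) with $j=0$ give $\varrho\eta\le A_0\le C(NW/\Delta)^{k/(k+1)}$. Thus $NW/\Delta\ge1/C$, which completes the proof. ∎

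Let $\mathcal G$ be the $\sigma$-field generated by the $c_i$ and $Y_i$. The matching is $\mathcal G$-measurable, and the pairs $(y_i,r_i)$ are independent given $\mathcal G$. Define $S_x(t)=\mathbb E\{\hat S_x(t)\mid\mathcal G\}$.

**Lemma S2.2.** *For $x=0,1$, $\sup_t|\hat S_x(t)^{1/2}-S_x(t)^{1/2}|\le\epsilon_n$ with probability $1-O(n^{-1})$.*

*Proof.* Condition on $\mathcal G$. For a Borel set $J$, let $T(J)=\sum_{i\in I_x}r_iI(y_i\in J)$, and let $\lambda(J)\le m$ be its mean. Chernoff's bound and the inequality $z\log(z/\lambda)-z+\lambda\ge(z^{1/2}-\lambda^{1/2})^2$ give

$$\mathbb P\{|T(J)^{1/2}-\lambda(J)^{1/2}|>u\mid\mathcal G\}\le2e^{-u^2}.$$

For $j=0,\dots,m$, consider the family of half-lines $[t,\infty)$ with $\lambda$-measure in $[j,j+1)$. If it is non-empty, its union and its intersection both have measure in $[j,j+1]$. Apply the bound to these at most $2(m+1)$ sets with $u=(2\log n)^{1/2}$. Outside an event of probability $4(m+1)/n^2$, monotonicity gives $|T(J)^{1/2}-\lambda(J)^{1/2}|\le u+1\le2(\log n)^{1/2}$ for every $J=[t,\infty)$. ∎

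## S3. Proofs of the upper bounds

*Proof of Theorem 4.1.* Let $\kappa'=\kappa+\gamma/(B+1)$. Since $\log(1/\rho)/\kappa=(k+1)/(k+2)$, we can fix $\varrho\in(0,\rho)$ such that

$$s:=\log(1/\varrho)/\kappa'<(k+1)/(k+2).$$

Set $\eta=(\rho-\varrho)/4$ and $\Lambda=m^{-1}\sum_{i\in I_0}\mathbb P(y_i\in\cdot\mid\mathcal G)$.

We first check the hypotheses of Lemma S2.1. For a control, $\rho\le\mathbb E\pi(y_i)\le\varrho+\mathbb P\{\pi(y_i)\ge\varrho\}$. The set $\{\pi\ge\varrho\}$ is an increasing union of closed half-lines. There is therefore a non-random $t_0$ with $\pi(t_0)\ge\varrho$ and $\mathbb P(y_i\ge t_0)\ge3\eta$.

By Chebyshev's inequality, with probability $1-O(m^{-1})$ the average of $\mathbb P(y_i\ge t_0\mid c_i)$ over the anchors is at least $2\eta$, and the average of $\|c_i\|^k$ is at most $C$. We work on the intersection of this event with those in Lemmas S1.2 and S2.2. There,

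$$\Lambda[t_0,\infty)\ge\eta,\qquad\int|u-\mu|^kd\Lambda(u)\le C,$$

and every matched pair satisfies $|(c_i-c_j)^{\mathsf T}\ell|\le\zeta$, where $\zeta=C\tau=o(1/\log n)$.

Given $\mathcal G$, the law of a matched case's intensity is that of its partner, shifted by an amount in $[\beta-\zeta,\beta+\zeta]$. The function $u\mapsto\pi(u)I(u\ge t)$ is non-decreasing. With $b=\beta_++\zeta$, we therefore have

$$\int\pi(u+\beta-\zeta)I(u+\beta-\zeta\ge t)\,d\Lambda(u)\le S_1(t)\le\int\pi(u+b)I(u+b\ge t)\,d\Lambda(u).\tag{S3.1}$$

Also, $S_0$ is the function $S$ of Lemma S2.1.

If $\beta\ge\zeta$, the left inequality gives $S_1(t+\beta-\zeta)\ge S_0(t)$ for all $t$, so $\hat b_+\ge\beta-\zeta$ by Lemma S2.2. In every case, then, $\hat b_+\ge\beta_+-\zeta$.

Now let $\Delta=(\kappa b+\gamma)/\log n$ and suppose that $\hat b_+>b+\Delta$. Since $\hat S_1$ is non-increasing, the inequality defining $\hat b_+$ holds at $b+\Delta$. The right inequality in (S3.1) and Lemma S2.2 give

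$$A(t+\Delta)^{1/2}\ge S_1(t+b+\Delta)^{1/2}\ge S(t)^{1/2}-4\epsilon_n\quad\text{for all }t.$$

Because $b\le B+1$, we have $N\le b/\Delta+2\le(\log n)/\kappa'+2$. Moreover, $N\epsilon_n/\Delta\le Cn^{-1/2}(\log n)^3$. Lemma S2.1 now implies

$$\varrho^2n^{-s}\le\varrho^N\le C(\log n)^6n^{-(k+1)/(k+2)},$$

which is false for large $n$. We conclude that

$$-\gamma\le(\hat b_+-\beta_+)\log n\le\kappa\beta_++2\gamma.$$

The same argument applies to $\hat b_-$ and $(-\beta)_+$. Subtracting the two bounds proves the theorem, since $\gamma$ is arbitrary. ∎

*Upper bounds in Theorems 3.1 and 5.1.* On the event in Theorem 4.1, the estimator (4.1) satisfies $|\check\beta-\beta|\log n\le\kappa|\beta|/2+\gamma+o(1)$. The complement contributes $O(n^{-1/4})$ to the risk. Hence $\limsup_n(\log n)\mathcal R_n(\Theta)\le B\kappa/2$.

For every $k'\ge k$ there is an $M'$ with $\Theta_{\mathcal N}\subseteq\Theta(B,k',M',\rho)$. Letting $k'\to\infty$ gives the upper bound in Theorem 5.1. ∎

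## S4. Lower bounds for an unknown mechanism

We use Le Cam's two-point bound [6]. If the laws of the data under $\theta,\tilde\theta\in\Theta'$ are at total variation distance $\mathrm{TV}$, then

$$\mathcal R_n(\Theta')\ge|\beta-\tilde\beta|(1-\mathrm{TV})/2.\tag{S4.1}$$

Given the factors, the $Y_i$ are independent of the metabolite of interest, and their law does not involve $\theta$. It therefore suffices to compare the laws of $(r_i,r_iy_i)$ given the factors, and all of our bounds hold when the factors are observed. For one sample, the distance is at most the $L^1$ distance between the two sub-probability laws of the detected intensity.

In this section and the next, $\ell=0$, and we specify $(\mu,F)$ through the law of a control's intensity. For an integer $N\ge2$, let $\Delta=B/N$. The effect is $\beta=B-\Delta$ under $\theta$ and $B$ under $\tilde\theta$. Our constructions rest on the following identity.

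**Lemma S4.1.** *For any $h:\mathbb R\to(0,\infty)$, let $H(y)=\prod_{j=0}^{N-1}h(y+j\Delta)$ and $\tilde H(y)=\prod_{j=1}^{N-1}h(y+j\Delta)$. Then*

$$\frac{H(y)}{\tilde H(y)}=h(y)=\frac{H(y-\beta)}{\tilde H(y-B)}.$$

*Proof.* The first equality is immediate. For the second, note that $H(y-\beta)=\prod_{j=0}^{N-1}h(y-j\Delta)$ and $\tilde H(y-B)=\prod_{j=1}^{N-1}h(y-j\Delta)$. ∎

*Lower bound in Theorem 3.1.* Fix $\varrho\in(\rho,1)$ and $a$ with $(k+1)/(k+2)<a<1$. Fix $\sigma>0$ such that the $k$th absolute moment of $\mathcal N(0,\sigma^2)$ is less than $M$. Define

$$N=\Big\lceil\frac{a\log n}{\log(1/\varrho)}\Big\rceil,\qquad\phi(y)=\min\Big(\frac{y^2}{2\sigma^2},\,a\log n\Big),\qquad h=e^{-\phi/N},$$

$$T=\sigma(2a\log n)^{1/2}+B,\qquad D=n^{1-a},\qquad w(y)=\exp\{-(|y|-T)_+/D\}.$$

The control densities are $f=wH/Z$ and $\tilde f=w\tilde H/\tilde Z$, where $Z$ and $\tilde Z$ are normalizing constants. The mechanisms are

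$$\pi(y)=\varrho\exp\{\phi(y)I(y>0)/N\},\qquad\tilde\pi(y)=\varrho\,(\tilde Z/Z)\exp\{-\phi(y)I(y<0)/N\}.\tag{S4.2}$$

Both are non-decreasing, $\varrho\le\pi\le1$, and $\tilde\pi/\pi=h\tilde Z/Z$.

We first show that both parameters lie in $\Theta$. The functions $wH$ and $w\tilde H$ converge pointwise to

$$\exp\Big\{-\frac1{2\sigma^2B}\int_0^B(y+u)^2du\Big\},$$

which is proportional to the $\mathcal N(-B/2,\sigma^2)$ density. Both are bounded by

$$\exp\{-(|y|-B)_+^2/(4\sigma^2)\}+\varrho^{-1}n^{-a}w(y).$$

The second term satisfies $\int(1+|y|)^kn^{-a}w(y)\,dy\le Cn^{-a}D^{k+1}=Cn^{k+1-a(k+2)}\to0$. By dominated convergence, $\tilde Z/Z\to1$, $Z$ has a positive limit, and $f$ and $\tilde f$ converge to that normal density in $L^1\{(1+|y|)^kdy\}$. Their central $k$th moments are therefore eventually less than $M$, and eventually $\rho^2\le\tilde\pi\le1$. Both mechanisms tend pointwise to $\varrho$, so all four detection rates tend to $\varrho>\rho$.

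We next compare the laws. By Lemma S4.1, $f\pi=\tilde f\tilde\pi$, so the observed controls have the same law under both parameters. For a case, let $q(y)=f(y-\beta)\pi(y)$ and $\tilde q(y)=\tilde f(y-B)\tilde\pi(y)$. The same lemma gives

$$\tilde q(y)/q(y)=w(y-\beta-\Delta)/w(y-\beta).$$

This ratio equals one when $|y-\beta|\le T-\Delta$, and always lies within $2\Delta/D$ of one. When $|y-\beta|>T-\Delta$ we have $H(y-\beta)=n^{-a}$, so this region has $q$-mass at most $Cn^{-a}D$. Since $\int q\to\varrho<1$ and $a>1/2$, the $\chi^2$ divergence for one case is

$$\chi^2=\int\frac{(\tilde q-q)^2}{q}+\frac{\{\int(\tilde q-q)\}^2}{1-\int q}\le C\Delta^2\Big(\frac{n^{-a}}D+n^{-2a}\Big)\le\frac{C\Delta^2}n.$$

Thus $4\,\mathrm{TV}^2\le(1+\chi^2)^n-1\to0$. By (S4.1),

$$\liminf_n(\log n)\mathcal R_n(\Theta)\ge B\log(1/\varrho)/(2a).$$

Let $\varrho\downarrow\rho$ and $a\downarrow(k+1)/(k+2)$. Both parameters have $\ell=0$ and mechanisms bounded below by $\rho^2$, so this proves both statements of the theorem. ∎

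*Lower bound in Theorem 5.1.* Take $\varrho$, $\sigma$, $N$ and $\phi$ as above, but with $a>1$. Build $f$ and $\tilde f$ from $h(y)=\exp\{-y^2/(2N\sigma^2)\}$ and $w=1$. They are then exactly the $\mathcal N(-\beta/2,\sigma^2)$ and $\mathcal N\{-B/2,N\sigma^2/(N-1)\}$ densities, and again $\tilde Z/Z\to1$. Define the mechanisms by (S4.2). As before, both parameters eventually lie in $\Theta_{\mathcal N}$.

On the set $|y|\le\sigma(2a\log n)^{1/2}$ we have $\tilde\pi/\pi=h\tilde Z/Z$. By Lemma S4.1, the detected sub-densities agree there in both groups. The complement has probability $n^{-a+o(1)}=o(1/n)$ in each group under each parameter, so $\mathrm{TV}\to0$. Apply (S4.1), and let $\varrho\downarrow\rho$ and $a\downarrow1$. ∎

## S5. A lower bound for a known link

*Proof of Theorem 5.2.* Fix $u_0\ge0$ and $t>0$ with $\Psi(u_0-2t)>\rho$, and let

$$g(u)=\log\{\Psi(u_0+2u)/\Psi(u_0+u)\}.$$

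Each of the three links is symmetric and has a finite mean, and $\Psi(u_0+2u)/\Psi(u_0+u)$ has a limit less than one as $u\to-\infty$. Therefore

$$0<g(u)\le2\Psi(-u)\ \text{ for }u>0,\qquad\sup_{u\le-v}g(u)<0\ \text{ for each }v>0.\tag{S5.1}$$

Let $g_0=\min_{[1,2]}g$, and fix $s\in(0,B/4]$ with $2(4s)^k\le M$. For a constant $c_1$ chosen below, set

$$\alpha=c_1\alpha_n,\quad N=\lceil6B\alpha\log n/g_0\rceil,\quad\pi(y)=\Psi(u_0+\alpha y),\quad\tilde\pi(y)=\Psi(u_0+2\alpha y).$$

Apply Lemma S4.1 with $h=\tilde\pi/\pi$. Writing $d=\alpha\Delta\le g_0/(6\log n)$, we have $\log H(y)=\sum_{j=0}^{N-1}g(\alpha y+jd)$.

*The two parameters.* Let $Z=\int_{-s}^sH$ and

$$f(y)=H(y)I(|y|\le s)/Z,\qquad\tilde f(y)=\tilde H(y)I(|y+\Delta|\le s)/Z.$$

By Lemma S4.1,

$$\tilde f(y-B)=f(y-\beta)/h(y).\tag{S5.2}$$

Where this is non-zero, $y\ge B/2$, and so $1-\omega\le1/h(y)\le1$ for $\omega=\Psi(-\alpha B/2)$. Thus $\int\tilde f\in[1-\omega,1]$. Under $\theta$, the control intensity has density $f$. Under $\tilde\theta$, it has absolutely continuous part $\tilde f$, and its remaining mass is placed at $-D$, where $D=s\omega^{-1/k}$. Both laws have $k$th absolute moment at most $(2s)^k+s^k$, and hence central $k$th moment at most $M$.

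*Three bounds on $H$.* If $y\in[0,1/\alpha]$, all of the points $\alpha y+jd$ are non-negative, and at least $1/(2d)$ of them lie in $[1,2]$. Hence $H(y)\ge n^3$ and $Z\ge n^3/\alpha\ge n^{5/2}$.

If $y\ge s/2$, then $\log H(y)\le2N\Psi(-\alpha s/2)=o(\log n)$, because $u\Psi(-u)\to0$ as $u\to\infty$.

If $y\le-s/2$, at least $(\alpha s/2-1)/d$ of the points are at most $-1$. By (S5.1) and the integrability of $\Psi(-u)$ on $(0,\infty)$, the positive terms of $\log H(y)$ sum to at most $C/d$. Since $\alpha\to\infty$, it follows that $\log H(y)\le0$.

Together these bounds show that $H(y)/Z\le n^{-3/2}$ whenever $|y|\ge s/2$.

*Distance.* Ignoring the atom, the detected sub-densities of the cases agree exactly, by (S5.2). Those of the controls equal $H\pi/Z$ on their respective supports, and so differ only on $[-s-\Delta,-s)\cup(s-\Delta,s]$. Their $L^1$ distance is $O(n^{-3/2})$. Since $D\to\infty$, a sample comes from the atom and is detected with probability at most $\omega\Psi\{u_0+2\alpha(B-D)\}\le\omega\Psi(-\alpha D)$. Therefore

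$$\mathrm{TV}\le n\omega\Psi(-\alpha D)+o(1).$$

Take $c_1=2k/B$ for the logistic link and $c_1=(8k)^{1/2}/B$ for the probit link. In both cases $\omega\le(\log n)^{-k}$, so $D\ge s\log n$ and $\mathrm{TV}\to0$. For $F_\nu$, $\Psi(-u)$ has exact order $u^{-\nu}$ as $u\to\infty$. Hence $\omega\Psi(-\alpha D)\le C\alpha^{-\nu(2k+\nu)/k}$, with $C$ free of $c_1$, and a large $c_1$ gives $\mathrm{TV}\le1/2$.

*Detection rates.* For $y\in[-s,-t/\alpha]$, (S5.1) gives $H(y)/H(y+\Delta)=h(y)/h(y+B)\le e^{-c_2}$ for a constant $c_2>0$. Iterating $\lfloor t/d\rfloor$ times,

$$\int_{-s}^{-2t/\alpha}H\le e^{-c_2\lfloor t/d\rfloor}Z=o(Z).$$

Under $\theta$, controls are therefore detected with probability at least $\Psi(u_0-2t)-o(1)$, and cases at least as often. The rates under $\tilde\theta$ differ from these by $O(1/n)$. Both parameters thus lie in $\Theta_\Psi$, and (S4.1) gives $\mathcal R_n(\Theta_\Psi)\ge\Delta/4\ge1/(C\alpha_n\log n)$. ∎

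## S6. A lower bound with predictive factors

The fact that a mechanism can absorb a change in the rate of an exponential distribution appears in Example 2 of [11]. We use it with a common rescaling of all regression coefficients, and truncate the mechanism at one.

*Proof of Theorem 5.3.* Since $z_i\le0$, the detected sub-density under $\tilde\theta$, given $c_i$, is

$$q\lambda\exp(\lambda z_i-\lambda y)I(y>0).\tag{S6.1}$$

The detection rates are therefore at least $q\rho_*>\rho$. Write $s=s_n$. Under $\theta_n$, let $y_i-sz_i$ be exponential with rate $\lambda/s$, and let

$$\pi(y)=\min\big[1,\ qs\exp\{\lambda y(1-s)/s\}\big]I(y>0).$$

This mechanism is non-decreasing, and the effect and loading are $s\beta$ and $s\ell$. Under both parameters, the central $k$th moment of the error is at most $2^k\Gamma(k+1)\lambda^{-k}\le M$.

The detected sub-density under $\theta_n$ is $(\lambda/s)\exp(\lambda z_i-\lambda y/s)\pi(y)$. It never exceeds (S6.1), and equals it when $\lambda y\le sa\log n$. The $L^1$ distance between the two is therefore at most $n^{-sa}=o(1/n)$. It follows that $\theta_n\in\Theta$ for large $n$, and that $\mathrm{TV}\to0$.

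Finally, $\Psi(\alpha y)\to I(y>0)$ as $\alpha\to\infty$ for every $y\ne0$, and $y_i$ has a density under $\tilde\theta$. By dominated convergence, for all sufficiently large $\alpha$, depending on $n$, replacing the mechanism changes the law of each sample by at most $n^{-2}$ in total variation. This proves the last statement. ∎
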